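# On the detection of low-dimensional departures from uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact detection boundary for testing uniformity on the $d$-dimensional sphere when a fraction $\varepsilon_n$ of the sample comes from an unknown regular measure of dimension $D\le d/2$. With $q=d/(d-D)$, detection is governed by an explicit multiple of $n\varepsilon_n^q\log n$. Its critical value is $\pi/2$ if $D<d/2$, and the Euler–Gompertz constant $0.5963\ldots$ if $D=d/2$. Both constants are explosion times of a Derrida–Retaux recursion. A single test, which uses no knowledge of $D$ or of the contaminating measure, attains the boundary. We also show that Stein's test of uniformity is rate optimal when $D>d/2$, and that for $D\le d/2$ Sobolev statistics miss the boundary by a logarithmic factor, whatever their kernel.

## 1. Introduction

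Most tests of uniformity on the unit sphere $\mathcal S^d\subset\mathbb R^{d+1}$ are sums over pairs of observations, and so belong to the Sobolev class of Giné (1975). Axmann, Ebner and García-Portugués (2026) obtained such a family from the Laplace–Beltrami Stein operator $\Delta$:
$$T_n(\lambda)=\frac1n\int\Big(\sum_{i=1}^n\Delta e^{\lambda t^\top X_i}\Big)^2\,\mathrm d\nu(t),\qquad\lambda>0,$$
where $\nu$ is the uniform law. The family runs from the Rayleigh test, as $\lambda\to0$, to the smallest-distance test of Cai, Fan and Jiang (2013), as $\lambda\to\infty$. In their simulations, which include mass gathered near circles, the power depends heavily on $\lambda$. This raises the question of how much tuning can achieve. Is a well-tuned Sobolev test as sensitive to concentrated structure as the best of all tests? If not, where is the true limit?

Formally, for an iid sample $X_1,\dots,X_n\sim\mathrm P$ we test
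$$\mathcal H_0:\mathrm P=\nu\qquad\text{vs.}\qquad\mathcal H_1:\mathrm P=(1-\varepsilon_n)\nu+\varepsilon_n\mu,$$
where $\mu$ is an unknown measure of dimension $D\in(0,d)$, carried for instance by a curve, a surface or a fractal. Put
$$\alpha=\frac Dd,\qquad q=\frac1{1-\alpha},\qquad\delta=\int_0^\infty\frac{e^{-x}}{1+x}\,\mathrm dx=0.5963\ldots$$
The table summarizes our results. The constant $c_\kappa$ is given in (3).

| Dimension | Detection boundary | Sobolev statistics are blind if |
|---|---|---|
| $D>d/2$ | $n\varepsilon_n^2\asymp1$ | $n\varepsilon_n^2\to0$ |
| $D=d/2$ | $c_\kappa\,n\varepsilon_n^2\log n=\delta$ | $n\varepsilon_n^2\sqrt{\log n}\to0$ |
| $D<d/2$ | $c_\kappa\,n\varepsilon_n^q\log n=\pi/2$ | $n\varepsilon_n^q\to0$ |

The closest earlier work concerns curves and surfaces among uniform points in a cube (Arias-Castro, Donoho, Huo and Tovey, 2005; Arias-Castro, Donoho and Huo, 2006; Arias-Castro, Efros and Levi, 2010). There, scan statistics detect a Lipschitz surface that carries a large multiple of $n^{D/d}$ points. Arias-Castro (2011, Section 4.2) reports that he knows no better method, and suggests that this rate is optimal up to logarithms. For regular measures with $D\le d/2$, we determine both the logarithm and the constant. Thresholds on spheres of growing dimension are a different problem, studied by Jiang and Pham (2025) and Pham (2026).

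Several of our tools come from elsewhere. Chatterjee and Zeitouni (2018) gained a logarithmic factor in a Gaussian lattice problem by iterating a quadratic statistic over scales, and Section 3.2 is a version of that idea for rare events. Multilinear statistics along chains were used for marginal pinning models by Berger and Lacoin (2018). Recursion (4) is a weighted form of the model of Derrida and Retaux (2014). The solvability of that model in exponential and linear fractional families is known; see that paper, Hu, Mallein and Pain (2020), and Alsmeyer, Hu and Mallein (2025). To our knowledge, its connection with testing and the resulting boundary are new.

Section 2 states the main theorem. Sections 3 and 4 construct the test and a least favourable prior. Section 5 returns to Stein's test and other Sobolev tests, and Section 6 is a discussion. All proofs are in Appendix A.

## 2. The detection boundary

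Let $d\ge1$, let $\omega_j$ be the area of $\mathcal S^j$, and put $w=\omega_{d-1}/\omega_d$. The Euclidean distance from a fixed point to a uniform one has density $(w+o(1))r^{d-1}$ as $r\to0$.

For $\kappa>0$, let $\mathcal M_D(\kappa)$ be the set of probability measures $\mu$ on $\mathcal S^d$ with the following two properties. First, $\mu$ is Ahlfors regular: for some $C_\mu<\infty$,
$$C_\mu^{-1}r^D\le\mu(B(x,r))\le C_\mu r^D,\qquad x\in\operatorname{supp}\mu,\ 0<r\le2.\tag{1}$$
Second, for $\mu$-almost every $x$ and all $0<s<t$,
$$\liminf_{h\to0}\frac1{\log(1/h)}\int_{h^t\le\|x-y\|\le h^s}\|x-y\|^{-D}\,\mathrm d\mu(y)\ge\kappa(t-s).\tag{2}$$
By integration by parts, (2) holds when the average density of Bedford and Fisher (1992), $\lim_{T\to\infty}T^{-1}\int_0^Te^{Dt}\mu(B(x,e^{-t}))\,\mathrm dt$, exists and is at least $\kappa/D$. The uniform law on a compact $C^1$ submanifold of dimension $D$ and volume $V$ belongs to $\mathcal M_D(\omega_{D-1}/V)$.

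Write $\mathbb P_{n,0}$ and $\mathbb P_{n,\mu}$ for the laws of the sample under the two hypotheses. Define
$$c_\kappa=\frac{\kappa^qw^{1-q}}{2d},\qquad\rho_n=c_\kappa\,n\varepsilon_n^q\log n,\qquad\rho_*=\begin{cases}\pi/2,&D<d/2,\\ \delta,&D=d/2.\end{cases}\tag{3}$$

**Theorem 2.1.** *There is a sequence of randomized tests $\phi_n$, depending only on $d$ and with size tending to zero, for which the following holds. Let $0<D\le d/2$, $\kappa>0$ and $\rho_n\to\rho\in(0,\infty)$.*

*(i) If $\rho>\rho_*$, the power of $\phi_n$ tends to one against every $\mu\in\mathcal M_D(\kappa)$.*

*(ii) If $\rho<\rho_*$, there is a prior $\Pi$ on $\mathcal M_D(\kappa)$, not depending on $n$, such that*
$$\Big\|\int\mathbb P_{n,\mu}\,\mathrm d\Pi(\mu)-\mathbb P_{n,0}\Big\|_{\mathrm{TV}}\to0.$$
*In particular, no sequence of tests of a fixed level less than one is consistent against every $\mu\in\mathcal M_D(\kappa)$.*

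**Example 2.1.** On $\mathcal S^2$, the uniform law on a $C^1$ curve of length $\ell$ has $D=1$ and $\kappa=2/\ell$. The boundary for $\mathcal M_1(2/\ell)$ is at
$$n\varepsilon_n=\ell\sqrt{\frac{\delta n}{2\log n}}\approx0.546\,\ell\sqrt{\frac n{\log n}}.$$

**Remark 2.1.** It suffices to prove the theorem when the data are a Poisson process $\mathcal N$ with intensity $n\nu$ under $\mathcal H_0$ and $n\nu+m\mu$ under $\mathcal H_1$, where $m=n\varepsilon_n$. Indeed, with probability tending to one, $n$ lies between Poisson variables with means $n\pm n^{2/3}$, and replacing $n$ by these means does not change $\rho$. Moreover $m=o(n^\alpha)=o(\sqrt n)$, so Poisson processes with intensities $(n-m)\nu$ and $n\nu$ are at total variation distance $o(1)$. We work in this model, and call the component with intensity $m\mu$ the *signal*.

## 3. Construction of the test

### 3.1 Patterns of distances

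The *pattern* of a path $(x_1,\dots,x_k)$ is the vector $u\in\mathbb R^{k-1}$ defined by
$$\ell_i:=\|x_i-x_{i+1}\|=n^{-u_i/d}.$$
For nonempty $I=\{i_1<\dots<i_r\}\subset[k]$ put
$$a_I(u)=r-\sum_{l=1}^{r-1}\min\{u_i:i_l\le i<i_{l+1}\}.$$
Under $\mathcal H_0$, the expected number of copies of the subconfiguration $(x_i)_{i\in I}$ is roughly $n^{a_I}$. For $v\in(0,1)$ define the open sets
$$\mathcal B_k(v)=\{u\in(v,2)^{k-1}:0.39v<a_{[k]}<0.41v,\ a_I>a_{[k]}\text{ for all }I\ne[k]\},$$
$$\mathcal C_k(v)=\{u\in(v,2)^{k-1}:a_I>v\text{ for all }I\}.$$
In a region of measure $n^{-v}$, patterns in $\mathcal B_k(v)$ are rare and patterns in $\mathcal C_k(v)$ are common. The former are strictly balanced, in the sense familiar from random graphs.

The volumes of these sets can be read from a generating function for trees. Fix an integer $J$. For a set $S$ of leaves of a rooted tree or forest, let $e(S)$ be the number of edges joining $S$ to the roots, and put
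$$\Phi(S)=J|S|-e(S),\qquad y(S)=\max_{S'\subset S}\Phi(S'),\qquad\psi(S)=y(S)-\Phi(S).$$
The empty set is allowed in the maximum. For $\theta>0$ and $\zeta\in[0,1]$, with $0^0=1$, let
$$F_h(z)=\sum\theta^{|S|}z^{y(S)}\zeta^{\psi(S)},$$
where the sum runs over rooted plane trees whose leaves all lie at depth $h$, and $S$ is the set of all leaves. Adding an edge above the root turns $(y,\psi)$ into $((y-1)_+,\psi+1_{\{y=0\}})$, and both quantities add over branches. Hence
$$F_0=\theta z^J,\qquad F_{h+1}=\sum_{r\ge1}(\mathsf SF_h)^r,\qquad\mathsf SF(z)=\zeta F(0)+\frac{F(z)-F(0)}z.\tag{4}$$

**Lemma 3.1.** *(a) Let $\theta=\rho/J$, where $\rho<\pi/2$ if $\zeta<1$ and $\rho<\delta$ if $\zeta=1$. Then $F_{2J}(1-K/J)=O(1/J)$ for some constant $K>0$.*

*(b) If $\rho(1-v)>\pi/2$, then $\sup_k\rho^k|\mathcal B_k(v)|=\infty$. If $\rho(1-v)>\delta$, then $\sup_k\rho^k|\mathcal C_k(v)|=\infty$.*

### 3.2 Amplification of rare events

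Shift the dyadic grid of $\mathbb R^{d+1}$ by a uniform vector in $[0,1]^{d+1}$, and condition on the shift. Cubes of level $j$ have side $2^{-j}$ and satisfy $\nu(Q)\le K_d2^{-dj}$, with $K_d\ge1$.

A *seed system* at level $j_0=j_0(n)\to\infty$ is a family of events $H_{Q,i}$, read "$Q$ has type $i$". Here $Q$ is a cube of level $j_0$, $i$ is an integer in $[0.38j_0,0.42j_0]$, and $H_{Q,i}$ is determined by the data in $Q$. We require that, for a known number $N_0$ with $1\le N_0\le j_0^{O(1)}$,
$$\sum_i2^{-di}\,\mathbb P_0(H_{Q,i})\le N_0\,\nu(Q).\tag{5}$$

Put $x_s=2^{-s}j_0$, $j_s=\lfloor x_s\rfloor$, $N_{s+1}=K_dj_0N_s^2$ and $s_*=\lceil2\log_2\log j_0\rceil$. Types are passed upwards as follows. A cube $R$ of level $j_{s+1}$ has type $i_1+i_2-j$ if it contains two distinct cubes of level $j_s$, of types $i_1$ and $i_2$, that lie in a common cube of level $j\in[j_{s+1},j_s]$. A cube may have several types. The *amplified test* rejects if some cube of level $j_{s_*+1}$ has type
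$$i_*=-\big\lceil d^{-1}\log_2(K_dj_0N_{s_*+1})\big\rceil.$$

**Proposition 3.1.** *The amplified test has size at most $1/j_0$. Let $\mu$ satisfy (1). Suppose that under the alternative there are events $E_{Q,i}\subset H_{Q,i}$, disjoint in $i$ and independent across $Q$, such that*
$$\sigma(Q):=\sum_i2^{-Di}\,\mathbb P_\mu(E_{Q,i})\le j_0^{O(1)}\mu(Q),\qquad j_0\sum_Q\sigma(Q)\ge C_*(j_0N_0)^\alpha,\tag{6}$$
*where $C_*$ is a sufficiently large constant depending only on $d$, $D$ and $C_\mu$. Then its power tends to one.*

### 3.3 Two seed systems

Fix a rational $v\in(0,1)$ and $k\ge2$, and put $L=d^{-1}\log n$. Call $\mathcal U\subset\mathbb R^{k-1}$ *admissible* if it is a finite disjoint union of nondegenerate closed rational boxes, and no point of $\mathcal U$ has two equal coordinates.

*Rare clusters.* Let $\mathcal U\subset\mathcal B_k(v)$ be admissible, and let $j_0=\lfloor0.99vL/\log2\rfloor$. A *cluster* is a set of $k$ data points that has an ordering with pattern in $\mathcal U$. Its type is the minimum of $\lceil\log_2(n^{k/d}\prod_i\ell_i)\rceil$ over such orderings. Let $H_{Q,i}$ be the event that $Q$ contains a cluster of type $i$, and take $N_0=2(wL/2)^{k-1}|\mathcal B_k(v)|$.

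*Screened pairs.* Let $\mathcal U\subset\mathcal C_k(v)$ be admissible, let $t\ge2$ be an integer, and let $j_0=\lfloor vL/(4\log2)\rfloor$. Prefix a point $x_0$ to the path, with $\ell_0=\|x_0-x_1\|=n^{-u_0/d}$, and define
$$G=1_{\{v/2\le u_0\le3v/4,\ u\in\mathcal U\}}\prod_{i=0}^{k-1}\ell_i^{-d/2},\qquad V(x_0)=\int G\,\mathrm d(\mathcal N-n\nu)^{\otimes k}.$$
The integral is over $x_1,\dots,x_k$, and no data point is used twice in a term. Put $\varsigma^2=2^{k-1}(nwL)^k|\mathcal U|v/4$. Let $H_{Q,i}$ be the event that there are data points $x\ne x'$ in $Q$ with
$$\operatorname{dist}(x,\partial Q)>2n^{-v/(2d)},\qquad\lceil\log_2(n^{2/d}\|x-x'\|)\rceil=i,\qquad V(x)\ge t\varsigma.$$
Take $N_0=Cj_0/t^2$, with $C$ sufficiently large depending only on $d$.

**Proposition 3.2.** *Both systems satisfy (5) for large $n$. Let $\mu\in\mathcal M_D(\kappa)$ and $\rho_n\to\rho>\rho_*$. If $D<d/2$, some system of rare clusters satisfies (6), with probability tending to one over the shift. If $D=d/2$, the same holds for some system of screened pairs.*

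There are countably many such systems, and none involves $D$, $\kappa$ or $\varepsilon_n$. Enumerate their amplified tests. The test $\phi_n$ rejects if one of the first $r_n$ does, where $r_n\to\infty$ so slowly that the sum of their sizes tends to zero. Theorem 2.1(i) follows at once from the two propositions.

## 4. A least favourable prior

A *cascade* starts from $n_0$ disjoint root cells, each of $\nu$-measure $\nu_0$. Every cell splits into $b$ children of equal measure. The roots are retained. Independently, each retained cell of depth $j-1$ retains a random set $\mathcal E_j$ of exactly $k_j$ children. The limit measure $\mu$ gives equal mass to all retained cells of the same depth. For a nonempty set $F$ of children put
$$c_j=k_1\cdots k_j\,b^{-\alpha j},\qquad\pi_j(F)=c_{j-1}c_j^{-|F|}\,\mathbb P(F\subset\mathcal E_j),$$
with $c_0=1$. The factors $c_j$ are needed only because $b^\alpha$ may not be an integer. They telescope: for a set $S$ of cells of depth $j$,
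$$\mathbb P(S\text{ is retained})=c_j^{|S|}\,\pi(S).\tag{7}$$
Here $\pi(S)$ is the product, over the strict ancestors of cells of $S$, of the weights $\pi_\cdot(F)$ of their sets $F$ of children leading to $S$.

**Lemma 4.1.** *For $0<D<d$ and $\kappa,\eta>0$ there is a cascade with the following properties.*

*(a) Almost surely $\mu\in\mathcal M_D(\kappa)$. Cells of depth $j$ have diameter $\asymp b^{-j/d}$, and $c_j\asymp1$.*

*(b) If $|F|=1$ then $\pi_j(F)=b^{-1/q}$; that is, all children are equally likely to be retained. The nonzero values of $\pi_j(F)$ are bounded away from $0$ and $\infty$.*

*(c) There is $\gamma>0$ such that, for all $j,r\ge1$,*
$$\sum_{|F|=r}\pi_j(F)^q\le\gamma^{r-1},\qquad\frac{\gamma\,n_0^{-q}\nu_0^{1-q}}{\log b}\le(1+\eta)c_\kappa.$$

The prior in Theorem 2.1(ii) is the law of this $\mu$, for small $\eta$.

## 5. Connections to Stein's test and other Sobolev tests

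**Proposition 5.1.** *Let $d/2<D<d$. If $n\varepsilon_n^2\to\infty$, the test based on $T_n(\lambda)$, with any fixed $\lambda$ and level, is consistent against every $\mu\in\mathcal M_D(\kappa)$. If $n\varepsilon_n^2\to0$, the conclusion of Theorem 2.1(ii) holds.*

Up to an affine map, a Sobolev statistic has the form $S_n=\sum_{i\ne j}h_n(X_i^\top X_j)$, where $h_n$ is centred and square integrable under $\mathcal H_0$. The kernel may depend on $n$, so this includes $T_n(\lambda_n)$ for every sequence $\lambda_n$.

**Proposition 5.2.** *Suppose that $D<d/2$ and $n\varepsilon_n^q\to0$, or that $D=d/2$ and $n\varepsilon_n^2\sqrt{\log n}\to0$. Draw $\mu$ from the cascade of Lemma 4.1. The null and contaminated samples can be coupled so that, for every sequence of nonzero kernels, the two values of $S_n$ differ by $o_{\mathbb P}(\sqrt{\operatorname{Var}_0S_n})$.*

Thus, whenever the standardized statistic has a continuous limit law under $\mathcal H_0$, its average power tends to its level. The hypotheses hold for every finite $\rho$ in Theorem 2.1, including the range where $\phi_n$ has power tending to one.

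## 6. Discussion

Above half the ambient dimension, Stein's test attains the optimal rate with no tuning. At or below it, no choice of kernel is enough, because the evidence lies in configurations of many points whose distances span many scales. Rare configurations alone reach the constant $\pi/2$. At $D=d/2$, fluctuations in the counts of common configurations also contribute, and the constant drops to $\delta$.

Theorem 2.1 leaves open the case $\rho=\rho_*$. Its lower bound concerns the whole class $\mathcal M_D(\kappa)$, and smooth subclasses can be easier to detect. The test $\phi_n$ is designed for the asymptotic analysis, and we make no claim about its performance at practical sample sizes.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

We use two standard facts about a Poisson process of finite intensity $\Lambda$ (Last and Penrose, 2018, Chapters 4 and 12).

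- Mecke's formula: the expectation of a sum over distinct $r$-tuples of points is the $\Lambda^{\otimes r}$-integral of the expected summand, computed with the tuple added to the process.
- Compensated off-diagonal integrals of different orders are centred and orthogonal. The integral of a bounded kernel $f$ of order $r$ has variance $\frac1{r!}\int(\sum_\tau f\circ\tau)^2\,\mathrm d\Lambda^{\otimes r}$, where $\tau$ runs over the permutations of the arguments.

### Proof of Lemma 3.1

For $h<J$, the series $F_h$ has no constant term, so $1/F_{h+1}=z/F_h-1$. Thus $1/F_J=1/\theta-(1+z+\dots+z^{J-1})$.

Define $1/\bar F_J=1/\theta-1/(1-z)$, and obtain $\bar F_h$ for $h>J$ from (4). Then $\bar F_h$ dominates $F_h$ coefficientwise, and the two have the same coefficient of $z^y$ for $y<2J-h$. Direct substitution gives
$$\bar F_h=A_h+\frac{B_hz}{1-r_hz},\qquad A_J=\frac\theta{1-\theta},\quad B_J=A_J^2,\quad r_J=1+A_J,$$
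and, as long as $\tilde A_h:=\zeta A_h+B_h<1$,
$$A_{h+1}=\frac{\tilde A_h}{1-\tilde A_h},\qquad B_{h+1}=\frac{B_hr_h}{(1-\tilde A_h)^2},\qquad r_{h+1}=r_h+\frac{B_hr_h}{1-\tilde A_h}.$$
Let $\theta=\rho/J$, and regard $(f,g,\xi)=(JA_h,J^2B_h,J(r_h-1))$ as a function of $\tau=h/J-1$. Its initial value tends to $(\rho,\rho^2,\rho)$.

If $\zeta=1$, the recursion is an Euler scheme, with step $1/J$ and local error $O(J^{-2})$, for
$$f'=f^2+g,\qquad g'=g(\xi+2f),\qquad\xi'=g.$$
The solution satisfies $g=f\xi$ and $f=\xi(1+\log(\xi/\rho))$, as differentiation confirms. So $\xi'=\xi^2(1+\log(\xi/\rho))$. Substituting $\xi=\rho e^x$ shows that $\xi$, and with it $f$, explodes at time $\delta/\rho$.

If $\zeta<1$, fix $\zeta'\in(\zeta,1)$. While $g$ and $\xi$ stay bounded, $A_{h+1}\le\zeta'A_h+O(J^{-2})$, and hence $\sum_h\tilde A_h=O(1/J)$. Up to a total error $O(1/J)$, we then have an Euler scheme for $g'=g\xi$, $\xi'=g$. Its solution is
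$$g=\frac{\xi^2+\rho^2}2,\qquad\xi=\rho\tan\Big(\frac\pi4+\frac{\rho\tau}2\Big),$$
which explodes at time $\pi/(2\rho)$.

In both cases Gronwall's inequality gives convergence on compact intervals before the explosion. Part (a) follows by taking $K>\xi(1)$.

For (b), let $j_v=\lfloor vJ\rfloor$ and $h=2J-j_v$. Place the root at depth $j_v$, so that the leaves are at depth $2J$. Plane trees with $k$ leaves correspond bijectively to sequences $\mathbf j\in\{j_v,\dots,2J-1\}^{k-1}$, which list the depths of the last common ancestors of consecutive leaves. Counting edges gives
$$\Phi(I)=j_v-Ja_I(\mathbf j/J),\qquad I\ne\emptyset.$$

First let $\zeta=1$. The condition $y=0$ says that $a_I\ge j_v/J$ for all $I$. Therefore $JF_h(0)=\sum_k\rho^kV_{k,J}$, where the $V_{k,J}$ are Riemann sums converging to $|\mathcal C_k(v)|$. If $\rho(1-v)<\delta$, these series stay bounded when $\rho$ is slightly increased, so dominated convergence gives
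$$\sum_k\rho^k|\mathcal C_k(v)|=f(1-v).$$
The right side tends to infinity as $\rho\uparrow\delta/(1-v)$. Hence the radius of convergence is at most $\delta/(1-v)$.

Now let $\zeta=0$. Only trees with $\psi=0$ contribute. For these, $a_I\ge a_{[k]}$ for all $I$, and $y=j_v-Ja_{[k]}$. Sum the coefficients of $JF_h$ over $0.59vJ<y<0.61vJ$. The same argument gives, for $\rho(1-v)<\pi/2$,
$$\sum_k\rho^k|\mathcal B_k(v)|=g(1-v)\int_{0.59v}^{0.61v}e^{y\,\xi(1-v)}\,\mathrm dy,$$
which tends to infinity as $\rho(1-v)\uparrow\pi/2$. In both cases, strict and weak inequalities define sets that differ only within finitely many hyperplanes. ∎

### Proof of Proposition 3.1

*Size.* Suppose that (5) holds at level $j_s$ with constant $N_s$. For a cube $R$ of level $j_{s+1}$, independence gives
$$\sum_i2^{-di}\,\mathbb P_0(R\text{ has type }i)\le\sum_{j=j_{s+1}}^{j_s}2^{dj}\sum_{P\subset R\text{ of level }j}N_s^2\nu(P)^2\le N_{s+1}\nu(R).$$
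So the size is at most $2^{di_*}N_{s_*+1}\le1/j_0$. Note that $K_dj_0N_s=(K_dj_0N_0)^{2^s}$ and $2^{s_*}\asymp\log^2j_0$. In particular $|i_*|=O(\log^3j_0)$.

*Power.* By (1), cubes of level $j$ have $\mu$-mass at most $C2^{-Dj}$, and at most $C2^{Dj}$ of them have positive mass.

For $s\le s_*$ we construct events $E_{Q,i}$ at level $j_s$, disjoint in $i$ and independent across $Q$, each implying that $Q$ has type $i$. Define $\sigma$ as in (6), and put $M_s=\sum_Q\sigma(Q)$. We maintain three properties:

- the types lie in an interval $\mathcal I_s\subset[0.38x_s,0.42x_s]$ of length $x_s/200$;
- $\sigma(Q)\le U_s\mu(Q)$, where $\log U_s=O(2^s\log j_0)$;
- $x_sM_s\ge1$.

For $s=0$ we keep the best of eight subintervals, which costs a factor $8$ in $M_0$.

Let $R$ have level $j_{s+1}$. The expected number of events $E_{Q,i}$ occurring within $R$ is at most
$$2^{0.42Dx_s}U_s\mu(R)\le CU_s2^{-0.08Dx_s}=o(1),$$
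uniformly in $s\le s_*$. So for distinct $Q,Q'\subset R$, the event that $E_{Q,i_1}$ and $E_{Q',i_2}$ occur, and no other event in $R$ does, has probability between one half and one times $\mathbb P_\mu(E_{Q,i_1})\mathbb P_\mu(E_{Q',i_2})$. These events are disjoint for different unordered pairs.

Let $W$ be the set of integers in the interval of length $x_s/200$ for which $\mathcal I_s+\mathcal I_s$ minus that interval is centred at $0.4x_{s+1}$. Then $W\subset[0.55x_s,0.65x_s]$. If $Q$ and $Q'$ share a cube whose level is in $W$, give the event above the type $i_1+i_2-j$, where $j$ is the largest such level. Let $E_{R,i}$ be the union of the events of type $i$. Since a geometric sum is comparable to its last term,
$$\sigma(R)\asymp\sum_{j\in W}2^{Dj}\sum_{P\subset R\text{ of level }j}\ \sum_{Q\ne Q'\subset P}\sigma(Q)\sigma(Q').\tag{8}$$
This is at most $Cx_sU_s^2\mu(R)$, which gives the bound on $U_{s+1}$.

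Now sum (8) over $R$. By the Cauchy–Schwarz inequality, each level $j\le0.9x_s$ contributes at least
$$cM_s^2-2^{Dj}M_s\max_Q\sigma(Q)\ge cM_s^2-CU_sM_s2^{-0.1Dx_s}\ge cM_s^2/2.\tag{9}$$
The new types lie in $[0.385x_{s+1},0.415x_{s+1}]$. Keeping the best of six subintervals, we obtain $M_{s+1}\ge c_1x_sM_s^2$, where $c_1\le1$ depends only on $d$, $D$ and $C_\mu$.

Thus $\beta_s:=c_1x_sM_s/2$ satisfies $\beta_{s+1}\ge\beta_s^2$. If $C_*$ is large, then $\beta_0\ge2(K_dj_0N_0)^\alpha$. This also preserves $x_sM_s\ge1$.

In the last step, keep a single type $i\in\mathcal I_{s_*}$ of total weight at least $M_{s_*}/x_{s_*}$, and take $W=\{2i-i_*\}\subset[0.7x_{s_*},0.9x_{s_*}]$. By (8) and (9),
$$\sum_R\mathbb P_\mu(E_{R,i_*})\ge c\,2^{Di_*}\Big(\frac{M_{s_*}}{x_{s_*}}\Big)^2\ge\frac c{j_0^4}\Big(\frac{\beta_0}{(K_dj_0N_0)^\alpha}\Big)^{2^{s_*+1}}\to\infty.$$
The events are independent, so one of them occurs with probability tending to one. ∎

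### Proof of Proposition 3.2

We begin with three facts about paths, for fixed $k$ and admissible $\mathcal U$.

**(P1) Orderings.** *Let a path have pattern in $\mathcal U$, with $n$ large. At most $2^{k-1}$ orderings of its points have pattern in $\mathcal U$. If $\mathcal U\subset\mathcal B_k(v)$, they are among $2^{k-1}$ orderings that have pattern in $\mathcal B_k(v)$ and the same product $\prod\ell_i$ up to a factor $1+o(1)$.*

Any two step lengths differ by a factor at least $n^c$. So the distance between two points is $1+o(1)$ times the longest step between them. Cutting recursively at the longest step gives a binary tree. This tree depends only on the unordered set, since two points are separated by the first cut exactly when their distance exceeds half the diameter.

Every ordering with pattern in $\mathcal U$ is therefore one of the $2^{k-1}$ planar orderings of the tree. In each planar ordering the steps correspond to the internal nodes, and $a_I$ is $|I|$ minus the sum of the exponents at the branch points spanned by $I$. So the $u_i$ and the $a_I$ are only permuted, up to $o(1)$. As $\mathcal U$ is compact and $\mathcal B_k(v)$ is open, the claim follows.

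**(P2) Extensions.** *Fix $u$ and $\emptyset\ne I'\subset I\subset[k]$. Given $(x_i)_{i\in I'}$, consider those $(x_i)_{i\in I\setminus I'}$ that extend to a path with $\ell_i\le3n^{-u_i/d}$ for all $i$. They have measure at most $Cn^{a_I-a_{I'}}$ under the power of $n\nu$, and at most $Cn^{\alpha(a_I-a_{I'})}$ under the power of $m\mu$.*

Consecutive points of $I$ are within $3kn^{-\min u_i/d}$ of each other, the minimum being over the steps between them. In this chain, delete the longest link between each two consecutive points of $I'$. Then integrate outwards from the points of $I'$ along the remaining links, using (1) and $m\le n^\alpha$.

When applying (P2) we split the range of $u$ into $L^{O(1)}$ cubes of side $1/L$.

**(P3) Path integrals.** *For Borel $\mathcal O\subset[v/2,2]^{k-1}$, and integrating over $x_2,\dots,x_k$,*
$$\int1_{\{u\in\mathcal O\}}\prod\ell_i^{-d}\,\mathrm d\nu^{k-1}=(1+o(1))(wL)^{k-1}|\mathcal O|.$$
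*If $\mathcal O$ is a finite disjoint union of boxes, then $\int1_{\{u\in\mathcal O\}}\prod\ell_i^{-D}\,\mathrm d\mu^{k-1}$ is $O(L^{k-1})$ for all $x_1$. It is at least $\frac12(\kappa L)^{k-1}|\mathcal O|$ for $x_1$ outside a set of $\mu$-measure $o(1)$.*

The first statement follows from the density of the distance. For the second, associate with a side $[s,t]$ of a box the operator $\mathsf K$ with kernel $L^{-1}\|x-y\|^{-D}$, restricted to $n^{-t/d}\le\|x-y\|\le n^{-s/d}$. The kernel is nonnegative and symmetric, so (1) bounds $\mathsf K$ on $L^\infty(\mu)$ and on $L^1(\mu)$, uniformly in $n$. By (2), $(\kappa(t-s)-\mathsf K1)_+\to0$ in $L^1(\mu)$. Apply these operators successively.

We also note that the set within distance $o(2^{-j_0})$ of the faces of the level-$j_0$ grid has expected $\mu$-mass $o(1)$ over the shift. We may therefore discard it in lower bounds.

**Rare clusters.** Clusters have diameter $o(2^{-j_0})$, and their types lie in $[0.38j_0,0.42j_0]$. By Mecke's formula, (P1) and (P3),
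$$\sum_i2^{-di}\,\mathbb P_0(H_{Q,i})\le(1+o(1))\,2^{1-k}\int1_{\{x_1\in Q,\ u\in\mathcal B_k(v)\}}\prod\ell_i^{-d}\,\mathrm d\nu^k\le N_0\nu(Q).$$
This is (5).

Now let $\rho>\pi/2$. Choose $v$ with $\rho(1-v)>\pi/2$, and $\mathcal U$ with $|\mathcal U|\ge|\mathcal B_k(v)|/2$. Let $E_{Q,i}$ be the event that the signal has exactly one cluster in $Q$, and that its type is $i$.

Add a fixed cluster in $Q$ to the signal. By (P2), the expected number of signal clusters in $Q$ disjoint from it is at most $L^{O(1)}\mu(Q)n^{0.41\alpha v}=o(1)$. The expected number that overlap it partially is at most
$$L^{O(1)}\max_{I\ne[k]}\ \sup_{u\in\mathcal U}n^{\alpha(a_{[k]}-a_I)}=o(1).$$
Mecke's formula therefore shows that $\sigma(Q)$ is $1+o(1)$ times the expected sum of $2^{-D\cdot\text{type}}$ over the signal clusters in $Q$. By (P1) and (P3), $\sigma(Q)\le CL^{k-1}\mu(Q)$ and
$$\sum_Q\sigma(Q)\ge c\,(mn^{-\alpha})^k(\kappa L/2)^{k-1}|\mathcal B_k(v)|.$$
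Since $j_0\asymp vL$ and $(mn^{-\alpha}\kappa L/2)^q(wL/2)^{-\alpha q}=\rho_n$, we get for large $n$
$$\frac{j_0\sum_Q\sigma(Q)}{(j_0N_0)^\alpha}\ge c\,\big(v\rho^k|\mathcal B_k(v)|\big)^{1/q}.$$
In the last two displays $c$ does not depend on $k$. By Lemma 3.1(b), the right side exceeds $C_*$ for a suitable $k$.

**Screened pairs.** By (P1), at most $2^{k-1}$ terms of $\sum_\tau G\circ\tau$ are nonzero at any point. The Cauchy–Schwarz inequality and (P3) then show that, under $\mathcal H_0$, $V(x)$ is centred with variance at most
$$2^{k-1}n^k\int G^2\,\mathrm d\nu^k=(1+o(1))\varsigma^2.$$
The variable $V(x)$ involves only points at distance between $\frac12n^{-3v/(4d)}$ and $2n^{-v/(2d)}$ from $x$. So $H_{Q,i}$ is determined by the data in $Q$, and adding $x$ and $x'$ to the process does not change $V(x)$. Mecke's formula and Chebyshev's inequality give $\mathbb P_0(H_{Q,i})\le C2^{di}t^{-2}\nu(Q)$, and hence (5).

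Now let $D=d/2$ and $\rho>\delta$. Choose $v$ with $\rho(1-v)>\delta$, and $\mathcal U$ with $|\mathcal U|\ge|\mathcal C_k(v)|/2$. Under the alternative, $V(x)$ has mean $m^k\int G\,\mathrm d\mu^k$. By (P3), for $x$ outside a set of $\mu$-measure $o(1)$,
$$\mathbb E_\mu V(x)\ge\varsigma\,\big(\rho_n^k|\mathcal U|v/8\big)^{1/2}.\tag{10}$$
We claim that, uniformly in $x$,
$$\operatorname{Var}_\mu V(x)\le(1+o(1))\varsigma^2.\tag{11}$$

Write $\mathcal N-n\nu=(\mathcal N-n\nu-m\mu)+m\mu$. Then $V-\mathbb E_\mu V$ is the sum, over nonempty $I\subset[k]$, of the compensated integrals of
$$G_I=\int G\prod_{i\in[k]\setminus I}m\,\mathrm d\mu(x_i).$$
Expand $\int G_I^2\,\mathrm d(n\nu+m\mu)^{\otimes I}$ according to the set $I'\subset I$ of coordinates integrated against $m\mu$. The term $I=[k]$, $I'=\emptyset$ produces the null variance bound. Since $\varsigma^2\ge n^k$ for large $n$, it suffices to show that every other term is at most $L^{O(1)}n^{k-v/8}$.

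Restrict $(u_0,u)$ to a cube of side $1/L$. Then $G\le Cn^{(k+u_0-a_{[k]})/2}$, and (P2) gives
$$G_I^2\le Cn^{k+u_0-a_I}.$$
It remains to bound the measure of the support of $G_I$. All points lie within $Cn^{-u_0/d}$ of $x$.

- If $I'\ne\emptyset$, choose one point of $I'$, then the rest of $I'$, then the rest of $I$. By (1) and (P2), the support has measure at most $Cn^{(1-u_0)/2}\,n^{(a_{I'}-1)/2}\,n^{a_I-a_{I'}}$. The term is at most $Cn^{k-(a_{I'}-u_0)/2}$.
- If $I'=\emptyset$ and $I\ne[k]$, all points also lie within $Cn^{-v/d}$ of $\operatorname{supp}\mu$. By (1), the first point of $I$ is confined to a set of $\nu$-measure at most $Cn^{-(u_0+v)/2}$. By (P2), the support has measure at most $Cn^{a_I-(u_0+v)/2}$. The term is at most $Cn^{k-(v-u_0)/2}$.

As $a_{I'}>v$ and $u_0\le3v/4$, this proves (11).

Given $t$, use Lemma 3.1(b) to choose $k$ so that the right side of (10) is at least $2t\varsigma$. For the points $x$ in (10), we then have $\mathbb P_\mu(V(x)\ge t\varsigma)\ge1/2$.

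Let $E_{Q,i}$ be the event that the signal has exactly one unordered pair in $Q$ with type in $[0.38j_0,0.42j_0]$, and that this pair witnesses $H_{Q,i}$. After adding one such pair, the expected number of others is at most $C2^{0.42Dj_0}(\mu(Q)+n^{-1/2})=o(1)$. For a pair of type $i$ we have $2^{-Di}\asymp n^{-1}\|x-x'\|^{-D}$. So Mecke's formula and (P3) give $\sigma(Q)\le Cj_0\mu(Q)$ and
$$j_0\sum_Q\sigma(Q)\ge c\,j_0^2m^2/n\ge c'j_0,$$
where $c'$ does not depend on $t$ or $k$. Since $(j_0N_0)^{1/2}\le Cj_0/t$, condition (6) holds for large $t$. ∎

### Proof of Lemma 4.1

We first work in $[0,1]^d$, dividing each cube into $M^d$ equal cubes. Here $o(1)$ refers to $M\to\infty$, with $\eta$ small and fixed. It suffices to prove (c) with $1+O(\eta)$ in place of $1+\eta$.

Take $k_j=\lceil M^D\rceil$ if $c_{j-1}<1$, and $k_j=\lfloor M^D\rfloor$ otherwise. Then $c_j=1+o(1)$ uniformly in $j$.

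*The retained set.* Identify the children with the unit cells of the torus $\mathbb R^d/M\mathbb Z^d$. Let $R=M^U$, with $U$ uniform on $[\eta,1-\eta]$. Place $N=\lceil(M/R)^D/\log M\rceil$ independent uniform centres. Draw $k_j$ points independently, each by picking a centre at random and adding a uniform vector from the ball of radius $R$. Let $\mathcal E_j$ be the set of cells hit, completed to size $k_j$ by uniformly chosen further cells.

The law of $\mathcal E_j$ is translation invariant, which gives the first part of (b). Only two laws occur, which gives the second. Note that $k_j/N=(1+o(1))R^D\log M$.

Let $\varphi(\|y\|)$ be the density of the difference of two independent uniform points of the unit ball, and put $c_\varphi=\int_0^2s^{d-D-1}\varphi(s)\,\mathrm ds$. For $z\ne0$ consider
$$\Gamma(z)=\mathbb P(z\in\mathcal E_j\mid0\in\mathcal E_j)=k_j^{-1}\,\mathbb E\,\#\{z':z',z'+z\in\mathcal E_j\}.$$
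Pairs from different centres, and pairs involving an added cell, contribute $O(M^{D-d})$. Pairs from the same centre contribute at most an average, over $y$ within $\sqrt d$ of $z$, of
$$\frac{1+o(1)}{1-2\eta}\int_{M^\eta}^\infty R^{D-d}\varphi(\|y\|/R)\,\frac{\mathrm dR}R\le\frac{1+o(1)}{1-2\eta}\min\big\{c_\varphi\|y\|^{D-d},\,CM^{\eta(D-d)}\big\}.$$
Use the first bound when $\|z\|\ge M^{\eta/2}$, and the second otherwise. This yields
$$\Gamma(z)\le\frac{1+o(1)}{1-2\eta}\,c_\varphi\|z\|^{D-d}+O(M^{D-d}).$$
Since $(D-d)q=-d$, Minkowski's inequality gives, for large $M$,
$$\sum_{|F|=2}\pi_j(F)^q=\frac{1+o(1)}2\sum_{z\ne0}\Gamma(z)^q\le\frac{1+O(\eta)}2\,c_\varphi^q\,\omega_{d-1}\log M.\tag{12}$$

*Conditions (1) and (2).* Retained cubes of side $M^{-j}$ have mass $\asymp M^{-Dj}$, so (1) holds.

Draw $x$ from $\mu$. Let $Y_j$ be the sum of $\|z\|^{-D}$ over the retained siblings of the depth-$j$ cube containing $x$. Here $z$ is the Euclidean displacement in units of $M^{-j}$, and we keep only $\|z\|\ge M^{\eta/2}$. Under the joint law of $(\mu,x)$, the $Y_j$ are independent and bounded.

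To bound their means, count only pairs drawn from the same centre. The ball around that centre avoids the boundary of $[0,M]^d$ with probability $1-o(1)$. Given the pair, another point falls in one of its two cells with probability $O(R^{D-d}\log M+M^{D-d})=o(1)$. Hence
$$\mathbb EY_j\ge(1-o(1))\,\mathbb E\Big[\frac{k_j}NR^{-D}\Big]\int\|y\|^{-D}\varphi(\|y\|)\,\mathrm dy=(1-o(1))\,c_\varphi\,\omega_{d-1}\log M.$$

These siblings contribute $(1+o(1))Y_j$ to $\int\|x-y\|^{-D}\,\mathrm d\mu(y)$. They lie at distances between $M^{-j}$ and $\sqrt d\,M^{1-j}$ from $x$, and are disjoint for different $j$. Fix a large $M$. By the strong law of large numbers, (2) holds almost surely with constant $(1-\eta/2)c_\varphi\omega_{d-1}$.

*Transfer to the sphere.* Put $\kappa_0=(1-\eta)c_\varphi\omega_{d-1}$. Take $n_0$ independent copies, each of mass $1/n_0$, in disjoint cubes of side $h$, where $\kappa_0h^{-D}/n_0=\kappa$. The cubes fit in a ball of radius $O(n_0^{1/d-1/D})$, which tends to zero as $n_0\to\infty$.

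Map this ball to $\mathcal S^d$ by the azimuthal equal-area map, whose distortion tends to one at the origin. For large $n_0$ we obtain (a), with $\nu_0=h^d/\omega_d$. As $d(q-1)=Dq$,
$$n_0^{-q}\nu_0^{1-q}=(\kappa/\kappa_0)^q\,\omega_d^{q-1}.\tag{13}$$

*Merging generations.* Let $\gamma_r=\sup_j\sum_{|F|=r}\pi_j(F)^q$, so that $\gamma_1=1$. Let $f(x)=\sum_r\gamma_rx^r$, which is a polynomial. Treat $T$ generations as one, so that $b=M^{dT}$. Properties (a) and (b) persist, and the new sum over $|F|=r$ is at most the coefficient of $x^r$ in the iterate $f^{\circ T}$.

We have $1/f(x)=1/x-\gamma_2+O(x)$. At $x=1/((1+\eta)\gamma_2T)$, this gives $f^{\circ T}(x)\le C_\eta x$ for large $T$. So the coefficient of $x^r$ is at most $C_\eta((1+\eta)\gamma_2T)^{r-1}$. Also, for each fixed $r$, induction on $r$ shows that it is asymptotic to $(\gamma_2T)^{r-1}$ as $T\to\infty$.

Together these two estimates show that, for large $T$, the coefficient is at most $\gamma^{r-1}$ for all $r$, where $\gamma=(1+2\eta)\gamma_2T$. Now (12) and (13) give (c). ∎

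### Proof of Theorem 2.1(ii)

Use the cascade of Lemma 4.1 with $(1+\eta)\rho<\rho_*$. Let $J=\lceil\log_bn\rceil$, and call the cells of depth $2J$ leaves.

Two signal points share a leaf with probability $O(m^2n^{-2\alpha})=o(1)$. Let $\Xi$ be the set of leaves that contain a signal point. Given $\Xi$ and the absence of sharing, the signal points are independent and uniform in their leaves, by Lemma 4.1(b).

Put $s=mn_0^{-1}b^{-2\alpha J}$, $t=n\nu_0b^{-2J}$ and $\beta=b^{1/q}$. For a set $S$ of leaves define
$$p(S)=s^{|S|}\pi(S),\qquad\Lambda(S)=p(S)/t^{|S|},$$
with $\Lambda(\emptyset)=1$. By (7), $\mathbb P(S\subset\Xi)\le p(S)$. We consider only sets with $p(S)>0$.

Since $\varepsilon_n\asymp(nJ)^{-1/q}$, we have $s/t\asymp\beta^JJ^{-1/q}$. Adding a leaf that brings $e'$ new edges multiplies $\Lambda$ by a factor $\asymp(s/t)\beta^{-e'}$, by Lemma 4.1(b). For large $n$, it therefore multiplies $\Lambda\beta^{-\Phi}$ by a factor in $[1/J,1]$. Hence, for $S'\subset S$,
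$$\Lambda(S)\le\Lambda(S')\,\beta^{\Phi(S)-\Phi(S')},\qquad\Lambda(S)\ge\beta^{\Phi(S)}J^{-|S|}.\tag{14}$$

Call $S$ *tame* if $\Lambda(S')\le1$ for all $S'\subset S$. From (14) we get two facts.

- If $S$ is tame, then $\Lambda(S)\le\beta^{-\psi(S)}$ and $y(S)\le|S|\log_\beta J$.
- If $S$ is a minimal set that is not tame, then $\Lambda(S)>1$, $\psi(S)=0$ and $y(S)\le J+|S|\log_\beta J$. The last bound holds because removing one leaf gives a tame set and lowers $\Phi$ by at most $J$.

The probability that $\Xi$ is not tame is at most the sum of $p(S)\le p(S)\Lambda(S)^{q-1}$ over these minimal sets.

Modify the alternative by deleting the whole signal if $\Xi$ is not tame or a leaf is shared. Let $\Xi'$ be the resulting set of leaves. The null count $\mathcal N(l)$ in a leaf $l$ is Poisson with mean $t$, so the modified mixture has likelihood ratio $\mathbb E\prod_{l\in\Xi'}\mathcal N(l)/t$, the expectation being over $\Xi'$. With $\Xi''$ an independent copy of $\Xi'$, its chi-square divergence from the null law is
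$$\mathbb E(1+1/t)^{|\Xi'\cap\Xi''|}-1=\sum_{S\ne\emptyset}t^{-|S|}\,\mathbb P(S\subset\Xi')^2\le\sum_{S\ne\emptyset\text{ tame}}p(S)\Lambda(S).$$
For tame $S$ we have $\Lambda(S)\le\Lambda(S)^{q-1}\zeta^{\psi(S)}$, where $\zeta=\beta^{q-2}$. Note that $\zeta=1$ if $D=d/2$, and $\zeta<1$ if $D<d/2$.

Next, $p(S)\Lambda(S)^{q-1}=\vartheta^{|S|}\pi(S)^q$, where $\vartheta=s^qt^{1-q}=n\varepsilon_n^q\,n_0^{-q}\nu_0^{1-q}$. So both the divergence and the probability that $\Xi$ is not tame are at most
$$\Sigma=\sum_{S\ne\emptyset}\vartheta^{|S|}\pi(S)^q\,\zeta^{\psi(S)}\,1_{\{y(S)\le J+|S|\log_\beta J\}}.$$

Fix $\rho'\in((1+\eta)\rho,\rho_*)$. Take $K$ from Lemma 3.1(a) with $\theta=\rho'/J$, and put $z=1-K/J$. Bound the indicator by $z^{y(S)-J-|S|\log_\beta J}$. Here $z^{-J}=O(1)$. Also $\vartheta':=\vartheta z^{-\log_\beta J}=(1+o(1))\vartheta$, so Lemma 4.1(c) gives $\gamma\vartheta'\le\theta$ for large $n$.

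Order the children of every cell. By Lemma 4.1(c), applied at each internal vertex, the sum of $\pi(S)^q$ over the sets below one root that span a given plane tree is at most $\gamma^{|S|-1}$. Since $y$ and $\psi$ add over the roots,
$$\Sigma\le C\big[(1+\gamma^{-1}F_{2J}(z))^{n_0}-1\big]=O(1/J).$$
The modified mixture is thus within $o(1)$, in total variation, of both the original mixture and the null law. The last assertion of the theorem follows by dominated convergence. ∎

### Proof of Proposition 5.1

Write $T_n(\lambda)=\|W_n\|_{L^2(\nu)}^2$, where $W_n(t)=n^{-1/2}\sum_i\Delta e^{\lambda t^\top X_i}$. Under either hypothesis, $\mathbb E\|W_n-\mathbb EW_n\|^2=O(1)$. The mean is zero under $\mathcal H_0$ and $\sqrt n\,\varepsilon_nz_\mu$ under $\mathcal H_1$, where $z_\mu(t)=\int\Delta e^{\lambda t^\top x}\,\mathrm d\mu(x)$. By Axmann et al. (2026, Proposition 1.1), $z_\mu$ vanishes identically only if $\mu=\nu$. This proves consistency.

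For the converse, use the cascade of Lemma 4.1. Let $f_j$ be the $\nu$-density of the uniform law on the retained cells of depth $j$. For two independent cascades, let $Z_j$ count the cells of depth $j$ retained by both, and put $\bar Z_j=Z_j/\mathbb EZ_j$. Then $\int f_jf_j'\,\mathrm d\nu=\bar Z_j/(n_0\nu_0)$.

The branching process $Z_j$ has bounded offspring, and $\mathbb EZ_j\asymp b^{(2\alpha-1)j}$ grows geometrically. By Hoeffding's lemma,
$$\mathbb E\big[e^{x\bar Z_{j+1}}\mid Z_j\big]\le\exp\big\{(x+Cx^2/\mathbb EZ_j)\bar Z_j\big\}.$$
Iterating gives $\sup_j\mathbb Ee^{x\bar Z_j}\le e^{2x}$ for small $x>0$.

With $f_j\,\mathrm d\nu$ in place of $\mu$, the chi-square divergence of the mixture is therefore at most
$$\mathbb E\exp\Big(n\varepsilon_n^2\int f_jf_j'\,\mathrm d\nu\Big)-1=o(1),$$
uniformly in $j$. For fixed $n$, these mixtures converge in total variation to the mixture for $\mu$ as $j\to\infty$, because they can be coupled to agree unless two contaminating points share a cell of depth $j$. ∎

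### Proof of Proposition 5.2

Normalize the kernel so that $\mathbb E_0h_n(X_1^\top X_2)^2=1$. Then $\operatorname{Var}_0S_n=2n(n-1)$. Couple the samples by replacing each uniform point, with probability $\varepsilon_n$, by a point drawn from $\mu$. Let $N$ be the number of replaced points, and $m=n\varepsilon_n$. The hypotheses give $m=o(n^\alpha)$, so $\mathbb EN^2=o(n)$.

The terms removed from $S_n$ have total second moment $O(nm)=o(n^2)$. Given the new points, the terms that pair an old point with a new one form a sum of independent centred variables. Its second moment is at most $4nN^2$, whose expectation is $o(n^2)$.

It remains to treat pairs of new points. If the last cell containing both $x$ and $y$ has depth $j$, the density of $\mathbb E[\mu\otimes\mu]$ at $(x,y)$ is at most $Cb^{j/q}\le C\|x-y\|^{D-d}$, by Lemma 4.1. For points in different roots it is bounded.

So, with probability $1-O(m^2n^{-2\alpha})$, no two new points are within $n^{-2/d}$ of each other. By the Cauchy–Schwarz inequality, the remaining pairs contribute in $L^1$ at most
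$$Cm^2\Big(\int_{n^{-2/d}}^2r^{2D-d-1}\,\mathrm dr\Big)^{1/2}.$$
This is $O(m^2n^{1-2\alpha})$ if $D<d/2$, and $O(m^2\sqrt{\log n})$ if $D=d/2$. In both cases it is $o(n)$. ∎
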